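\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\DPO}{\mathrm{DPO}}
\newcommand{\SFT}{\mathrm{SFT}}
\newcommand{\Mix}{\mathrm{Mix},\lambda}
\newcommand{\tref}{\theta_{\mathrm{ref}}}
\newcommand{\tseq}{\hat\theta_{\mathrm{Seq}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Revisiting Forgetting in Sequential Preference Learning and Supervised Fine-Tuning - A Symmetry Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

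\begin{abstract}
Language models are often trained by direct preference optimization (DPO) and supervised fine-tuning (SFT) in separate stages. Fernando et al.\ (2024) state that running DPO and then SFT can leave a constant optimality gap for every weighting of the two objectives. Their proof compares two nonlinear recursions, uses a numerical estimate, and is carried out for equal weights under conditions on the step sizes. We give a short proof that needs no estimate on the training dynamics. In a five-example problem, one coordinate of the parameter is nonpositive with probability at least $1/2$ after DPO, by symmetry, and SFT never changes it. Every nearly optimal model needs this coordinate to be positive. The argument covers all weights, all step sizes and all stage lengths at once.
\end{abstract}

\section{Introduction}

Post-training of large language models (LLMs) commonly combines supervised fine-tuning (SFT) with a preference learning method such as DPO \citep{rafailov2023}. When the two are run one after the other, the later stage can undo the earlier one. For example, fine-tuning an aligned model can weaken its safety behavior \citep{qi2023}.

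\citet{fernando2024} formalized this effect for softmax policies. Their main result (Theorem 3.3 there) says that there are datasets on which, for any weight $\lambda\in(0,1)$, DPO followed by SFT misses the minimum of $\lambda f_\DPO+(1-\lambda)f_\SFT$ by $\Omega(1)$ in expectation, for all sufficiently long training. Alternating between the objectives at random, in contrast, drives the gap to zero.

Their proof of the lower bound uses a one-dimensional example. It sets $\lambda=1/2$, bounds the optimal value numerically, and locates the output through a comparison lemma for two sigmoid recursions. The two stages share one step-size schedule, which must be bounded and have a divergent sum. We know of no other proof of the theorem.

\paragraph{Our contributions.} We prove the theorem with less work and fewer hypotheses.

\noindent\textbf{C1) A proof by symmetry.} Theorem~\ref{thm:main} gives the lower bound for every $\lambda\in(0,1)$, with no condition on step sizes or stage lengths. The proof uses no auxiliary lemma, limit or numerical optimization. It also shows that the gap does not require conflicting objectives: in our example they have a common minimizer.

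\noindent\textbf{C2) A short argument for the original example.} Independently of C1, Proposition~\ref{prop:oned} treats the data of \citet{fernando2024}. One convexity inequality replaces the comparison lemma and shows that the gap diverges for every $\lambda\in(0,1)$.

\paragraph{Technical challenges.} In the original example, the starting point of the second stage drifts to $-\infty$ as training gets longer, so the progress of one stage has to be weighed against that of the other. We avoid this by choosing data for which the outcome is decided by a coordinate that the second stage cannot move. Only the sign of this coordinate matters, and symmetry controls the sign.

\section{Preliminaries}

We work in the setting of \citet{fernando2024}, and write $\sigma(s)=1/(1+e^{-s})$.

\emph{Model.} For a prompt $x$ and a response $y$ in a finite set $\mathcal Y$, the policy is
\[
\pi_\theta(y\mid x)=\frac{\exp(\theta^\top\phi_{y,x})}{\sum_{y'\in\mathcal Y}\exp(\theta^\top\phi_{y',x})},\qquad \theta\in\Theta .
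\]
Here $\Theta\subseteq\R^d$ is closed and convex, and $\Pi_\Theta$ denotes projection onto it.

\emph{DPO.} The dataset $\D_\DPO$ lists triples $(x,y_w,y_\ell)$ in which $y_w$ is preferred to $y_\ell$. The reference policy $\pi_{\mathrm{ref}}=\pi_{\tref}$ is fitted to the chosen responses $y_w$ by SFT. Given $\beta>0$, the objective $f_\DPO$ is the average over the dataset of $-\log\sigma(h)$, where
\begin{equation}\label{eq:h}
h=\beta\log\frac{\pi_\theta(y_w\mid x)}{\pi_{\mathrm{ref}}(y_w\mid x)}-\beta\log\frac{\pi_\theta(y_\ell\mid x)}{\pi_{\mathrm{ref}}(y_\ell\mid x)}
=\beta(\theta-\tref)^\top(\phi_{y_w,x}-\phi_{y_\ell,x}).
\end{equation}
The gradient for one triple is
\begin{equation}\label{eq:gdpo}
g_\DPO(\theta;x,y_w,y_\ell)=-\beta\,\sigma(-h)\,(\phi_{y_w,x}-\phi_{y_\ell,x}).
\end{equation}

\emph{SFT.} The dataset $\D_\SFT$ lists pairs $(x,y)$, and $f_\SFT$ is the average of $-\log\pi_\theta(y\mid x)$. The gradient for one pair is
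\begin{equation}\label{eq:gsft}
g_\SFT(\theta;x,y)=\sum_{y'\in\mathcal Y}\pi_\theta(y'\mid x)\,\phi_{y',x}-\phi_{y,x}.
\end{equation}

\emph{Performance metric and trade-off.} For a weight $\lambda\in[0,1]$, put
\[
f_{\Mix}=\lambda f_\DPO+(1-\lambda)f_\SFT,\qquad
G_{\Mix}(\theta)=f_{\Mix}(\theta)-\min_{\theta'\in\Theta}f_{\Mix}(\theta').
\]

\section{Sequential DPO and SFT}

\subsection{Suboptimality of sequential training}

Algorithm~\ref{alg:seq} is the method under study. Samples are drawn independently and uniformly from the datasets, and the step sizes are deterministic.

\begin{algorithm}[ht]
\caption{Sequential DPO and SFT \citep{fernando2024}}\label{alg:seq}
\begin{algorithmic}[1]
\STATE Set $\theta^1_1=\theta_1$
\FOR{$t=1,\dots,T_\DPO-1$}
\STATE Draw $\xi_t$ from $\D_\DPO$ and set $\theta^1_{t+1}=\Pi_\Theta\big(\theta^1_t-\alpha_{1,t}\,g_\DPO(\theta^1_t;\xi_t)\big)$
\ENDFOR
\STATE Set $\theta^2_1=\theta^1_{T_\DPO}$
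\FOR{$t=1,\dots,T_\SFT-1$}
\STATE Draw $\zeta_t$ from $\D_\SFT$ and set $\theta^2_{t+1}=\Pi_\Theta\big(\theta^2_t-\alpha_{2,t}\,g_\SFT(\theta^2_t;\zeta_t)\big)$
\ENDFOR
\STATE Return $\tseq=\theta^2_{T_\SFT}$
\end{algorithmic}
\end{algorithm}

\emph{A toy illustration.} Let $\theta=(a,b)$ start at the origin. Suppose that DPO asks for $a=b$ and SFT asks for $a=\log 2$. Both are satisfied at $(\log2,\log2)$, and reaching this point requires raising $b$. SFT cannot do so, because its loss does not involve $b$. DPO has no reason to do so during the first stage, because $a=b$ already holds at the start and the sampling noise is symmetric. DPO would raise $b$ once SFT had raised $a$, but by then the DPO stage is over. Our proof is this picture, realized by softmax data.

\subsection{Theoretical analysis of suboptimality}

The only standing hypothesis in \citet{fernando2024} is the following.

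\begin{assumption}[Bounded features]\label{ass}
There is $\Phi>0$ with $\|\phi_{y,x}\|\le\Phi$ for all $x$ and $y$.
\end{assumption}

\begin{theorem}[Lower bound for the sequential method]\label{thm:main}
Let $\Theta=\R^d$ with $d\ge2$, and fix any initialization $\theta_1$. There are datasets $\D_\DPO$ and $\D_\SFT$, of sizes two and three and satisfying Assumption~\ref{ass} with $\Phi=1$, with the following property. For every $\lambda\in(0,1)$ and $\beta>0$ there is $c(\lambda,\beta)>0$ such that Algorithm~\ref{alg:seq} satisfies
\[
\E\big[G_{\Mix}(\tseq)\big]\ \ge\ c(\lambda,\beta)
\]
for all $T_\DPO,T_\SFT\ge1$ and all step sizes $\{\alpha_{1,t}\}$, $\{\alpha_{2,t}\}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Taking $T_\DPO=T_\SFT=T$ gives Theorem 3.3 of \citet{fernando2024}. The step sizes and stage lengths may be tuned to the data and to $\lambda$, so neither a better schedule nor stopping at a well-chosen iteration closes the gap.

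\begin{remark}
The data depend on $\theta_1$ only through a choice of orthonormal coordinates. Some dependence is unavoidable when all schedules are allowed, since a run that starts at a minimizer and takes steps of size zero has no gap.
\end{remark}

Under the step-size regime of the original proof, the original example also has a short analysis. Here the data do not depend on $\theta_1$, and the gap eventually exceeds any constant.

\begin{proposition}[The original example]\label{prop:oned}
Let $\Theta=\R$ and $\beta=1$, and let $\theta_1,\tref\in\R$ be arbitrary. Take $\D_\DPO=\{(x_1,1,0)\}$ and $\D_\SFT=\{(x_2,0)\}$ with $\mathcal Y=\{0,1\}$ and
\[
\phi_{1,x_1}=-1,\qquad\phi_{0,x_1}=-\tfrac12,\qquad\phi_{0,x_2}=1,\qquad\phi_{1,x_2}=\tfrac12 .
\]
Suppose that $T_\DPO=T_\SFT=T$, that $\alpha_{1,t}=\alpha_{2,t}=\alpha_t\ge0$ (possibly depending on $T$), and that $S_T\coloneqq\sum_{t<T}\alpha_t\to\infty$. Then $G_{\Mix}(\tseq)\to\infty$ as $T\to\infty$, for every $\lambda\in(0,1)$.
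\end{proposition}

The proof is in Appendix~\ref{app:oned}. Theorem~\ref{thm:main} does not rely on it.

\section{Joint DPO and SFT}

The data in Theorem~\ref{thm:main} are hard only because of the order of the updates. The ALRIGHT method of \citet{fernando2024} starts at $\theta_1$ and, at each iteration, takes a projected stochastic gradient step on $f_\DPO$ with probability $\lambda$ and on $f_\SFT$ otherwise. It returns the last iterate $\theta_T$. We recall its guarantee (their Theorem 4.1), with explicit constants.

\begin{theorem}[Upper bound for the alternating method]\label{thm:upper}
Let Assumption~\ref{ass} hold, let $\lambda\in[0,1]$, and let $\theta^*$ minimize $f_{\Mix}$ over $\Theta$. With $M=2\Phi\max\{\beta,1\}$ and constant step size $\alpha_0/\sqrt T$, where $\alpha_0>0$, ALRIGHT satisfies
\[
\E\big[G_{\Mix}(\theta_T)\big]\le\frac{\|\theta_1-\theta^*\|^2}{2\alpha_0\sqrt T}+\frac{\alpha_0M^2(2+\log T)}{2\sqrt T}.
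\]
\end{theorem}

The minimum is attained in both of our examples, so on each of them ALRIGHT converges while the sequential method does not. To make this separation self-contained, Appendix~\ref{app:upper} includes a proof. It is the argument of \citet{shamir2013}, and we claim no novelty for it.

\section{Related Work}

\textbf{Trade-off between preference learning and SFT.} The problem, the lower-bound statement and the example in Proposition~\ref{prop:oned} are due to \citet{fernando2024}. Under a Polyak--\L ojasiewicz condition, \citet{niu2026} bound the SFT loss after reinforcement learning from below in terms of the distance to the SFT minimizers. \citet{liang2026} separate SFT from reinforcement fine-tuning for linear-softmax policies over a finite training interval. They also use a symmetry of the updates, in their case to show that reinforcement fine-tuning does not forget.

\textbf{Continual learning.} It is well known that tasks with a common solution can interfere when their features are not orthogonal. See \citet{doan2021} and, in particular, \citet{evron2022}, who analyze sequential linear regression as successive projections. Our example borrows this geometry. What we add is the symmetric preference data, which remove any need for either stage to converge. \citet{jung2025} study gradient descent on logistic tasks that are revisited repeatedly.

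\textbf{Optimization.} Confining iterates to the span of the gradients is a standard device in lower bounds \citep{nesterov2004}. The potential in Appendix~\ref{app:oned} comes from integrating the one-dimensional logistic gradient flow, whose logarithmic growth is familiar \citep{soudry2018}.

\appendix

\section{Proofs for Theoretical Results}

The three proofs below are independent of one another and use only the formulas of Section~2.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
\emph{The data.} Choose orthonormal coordinates in which $\theta_1=-r(e_1+e_2)$ with $r\ge0$. Write $a,b$ for the first two coordinates of $\theta$, and let $v=e_1-e_2$. With $\mathcal Y=\{+1,-1\}$, take
\begin{align*}
\phi_{y,x_1}&=\tfrac y2\,v, & \D_\DPO&=\big((x_1,+1,-1),\ (x_1,-1,+1)\big),\\
\phi_{y,x_2}&=\tfrac y2\,e_1, & \D_\SFT&=\big((x_2,+1),\ (x_2,+1),\ (x_2,-1)\big).
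\end{align*}
Then $\pi_\theta(y\mid x_1)=\sigma(y(a-b))$ and $\pi_\theta(y\mid x_2)=\sigma(ya)$. Each response to $x_1$ is chosen once, so the policy fitted to the chosen responses is uniform on $x_1$. That is, $\tref^\top v=0$, and we may take $\tref=\theta_1$. By \eqref{eq:h}, the triple $(x_1,y,-y)$ has $h=\beta y(a-b)$. Hence $f_\DPO(\theta)=F(a-b)$ and $f_\SFT(\theta)=H(a)$, where
\[
F(s)=\log\big(2\cosh(\beta s/2)\big),\qquad H(a)=-\tfrac23\log\sigma(a)-\tfrac13\log\sigma(-a).
\]

\emph{Every point with $b\le0$ is suboptimal.} The function $F$ is even and strictly increasing on $[0,\infty)$. Since $H'(a)=\sigma(a)-\frac23$, the function $H$ strictly decreases up to its minimizer $\log2>\frac12$. Both objectives are therefore minimized at $a=b=\log2$, and
\[
G_{\Mix}(\theta)=\lambda\big[F(a-b)-F(0)\big]+(1-\lambda)\big[H(a)-H(\log2)\big],
\]
with both brackets nonnegative. If $b\le0$, then $a-b\ge\frac12$ or $a\le\frac12$. Thus $b\le0$ implies
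\[
G_{\Mix}(\theta)\ \ge\ \gamma\coloneqq\min\Big\{\lambda\big[F(\tfrac12)-F(0)\big],\ (1-\lambda)\big[H(\tfrac12)-H(\log2)\big]\Big\}\ >\ 0 .
\]

\emph{The output has $b\le0$ with probability at least $\frac12$.} The chosen responses $y_t$ drawn in the first stage are independent uniform signs. By \eqref{eq:gdpo}, $\theta^1_t=\theta_1+z_tv$, where
\[
z_1=0,\qquad z_{t+1}=z_t+\alpha_{1,t}\,\beta\,y_t\,\sigma(-2\beta y_tz_t).
\]
Negating all the $y_t$ negates all the $z_t$. So $z_{T_\DPO}$ is symmetrically distributed, and with probability at least $\frac12$ the first stage ends with $b=-r-z_{T_\DPO}\le0$. By \eqref{eq:gsft}, every SFT gradient is a multiple of $e_1$, so the second stage leaves $b$ unchanged.

Since $G_{\Mix}\ge0$ everywhere, we conclude that $\E[G_{\Mix}(\tseq)]\ge\gamma/2$, and $\gamma$ depends only on $\lambda$ and $\beta$.
\end{proof}

\begin{remark}
The repeated prompts are only a notational convenience. One can give each of the five examples its own prompt, with the same features as above, and no loss or gradient changes.
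\end{remark}

\subsection{Proof of Proposition \ref{prop:oned}}\label{app:oned}

\begin{proof}
The run is deterministic, with
\[
f_\DPO(\theta)=\log\big(1+e^{(\theta-\tref)/2}\big),\qquad f_\SFT(\theta)=\log\big(1+e^{-\theta/2}\big).
\]
For $\lambda\in(0,1)$, the function $f_{\Mix}$ tends to infinity as $\theta\to\pm\infty$. It thus has a finite minimum, and it suffices to show that $\tseq\to\infty$.

The derivative $f_\DPO'(\theta)=\frac12\sigma((\theta-\tref)/2)$ is positive and increasing. The first-stage iterates therefore never exceed $\theta_1$, and step $t$ lowers $\theta$ by at most $p\alpha_t/2$, where $p=\sigma((\theta_1-\tref)/2)<1$. So $\theta^2_1\ge\theta_1-pS_T/2$.

Let $\psi(\theta)=\theta+2e^{\theta/2}$, which is convex and increasing. The second-stage update is $\theta^2_{t+1}=\theta^2_t+\alpha_t/(2\psi'(\theta^2_t))$, so convexity gives $\psi(\theta^2_{t+1})\ge\psi(\theta^2_t)+\alpha_t/2$. Summing, and using $\psi(\theta)\ge\theta$,
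\[
\psi(\tseq)\ \ge\ \theta^2_1+S_T/2\ \ge\ \theta_1+(1-p)S_T/2\ \longrightarrow\ \infty .
\]
Hence $\tseq\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}
Each DPO loss is the convex function $-\log\sigma$ of an affine function of $\theta$, and each SFT loss is a log-sum-exp minus a linear function. So $f=f_{\Mix}$ is convex. Given the past, the gradient used by ALRIGHT at step $t$ has mean $\nabla f(\theta_t)$, and by \eqref{eq:gdpo} and \eqref{eq:gsft} its norm is at most $M$.

Put $\alpha=\alpha_0/\sqrt T$ and $\delta=\alpha M^2/2$, and define $\theta_{T+1}$ by one extra step. Let $u\in\Theta$ be determined by the draws made before step $t$. Expanding $\|\theta_{t+1}-u\|^2$, and using convexity and the nonexpansiveness of $\Pi_\Theta$, gives
\begin{equation}\label{eq:step}
\E\big[f(\theta_t)-f(u)\big]\le\frac{\E\|\theta_t-u\|^2-\E\|\theta_{t+1}-u\|^2}{2\alpha}+\delta .
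\end{equation}
Let $\varepsilon_t=\E[G_{\Mix}(\theta_t)]$, and let $m_k$ be the mean of $\varepsilon_{T-k+1},\dots,\varepsilon_T$. Summing \eqref{eq:step} over $1\le t\le T$ with $u=\theta^*$ gives $m_T\le\|\theta_1-\theta^*\|^2/(2\alpha T)+\delta$. For $1\le k<T$, summing it over $T-k\le t\le T$ with $u=\theta_{T-k}$ gives $m_{k+1}\le\varepsilon_{T-k}+\delta$, and hence
\[
k\,m_k=(k+1)\,m_{k+1}-\varepsilon_{T-k}\le k\,m_{k+1}+\delta .
\]
Dividing by $k$ and summing over $k$, we obtain
\[
\varepsilon_T=m_1\le m_T+\delta\sum_{k=1}^{T-1}\frac1k\le\frac{\|\theta_1-\theta^*\|^2}{2\alpha T}+\delta\,(2+\log T),
\]
which is the stated bound.
\end{proof}

\end{document}
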